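\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AND}{\textsc{AND}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\MP}{MP}
\DeclareMathOperator{\vis}{vis}
\DeclareMathOperator{\hid}{hid}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[Integral Linearizations with Missing Linear Terms]{Integral Linearizations of Binary Polynomials with Missing Linear Terms Can Require Exponential Size}
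\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hojny, Pfetsch and Walter characterized the sets of monomials over binary variables that have a simple linearization whose projection onto these monomials and all original variables is integral. Such sets can be recognized in polynomial time, and the linearization can be chosen of linear size. We determine how far this extends when the variables without a linear term are projected out and non-simple linearizations are allowed. Let $d$ be the largest number of such variables in one monomial. If an integral linearization exists, then there is one of size $5^d$ times a polynomial, and size $2^{d/2}/d$ can be necessary. Hence polynomial size is guaranteed exactly when $d$ is at most logarithmic in the input length. For a family of objectives, exponential size is needed even to improve the worst-case bound of the standard linearization by a constant. Deciding whether an integral linearization exists becomes coNP-complete.
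\end{abstract}

\maketitle

\noindent\textbf{Keywords:} binary polynomial optimization, linearization, integral polytope, lower bound

\section{Introduction}

Let $\cT$ be a family of nonempty subsets of $[n]=\{1,\dots,n\}$, the \emph{target monomials}. We consider the problems
\begin{equation}\label{eq:problem}
  \min\Big\{\sum_{m\in\cT}a_m\prod_{i\in m}x_i \;:\; x\in\{0,1\}^n\Big\}
\end{equation}
with arbitrary coefficients $a\in\R^{\cT}$. A \emph{linearization} has a variable for every singleton, every target monomial and possibly further monomials. It links them by \AND-constraints, each of which expresses one monomial as a product of others. The resulting linear program has the optimal value of~\eqref{eq:problem} for every $a$ precisely if its feasible region projects onto an integral polytope in $\R^{\cT}$. We then call the linearization \emph{integral}.

Hojny, Pfetsch and Walter~\cite{HPW} study \emph{simple} linearizations, in which each monomial is decomposed in only one way. They characterize integrality by the absence of cycles in an associated graph. They also show that the existence of an integral simple linearization can be decided in polynomial time, and that there is one of linear size if there is one at all \cite[Theorems~9, 18 and~32]{HPW}. All their projections retain the singletons, see \cite[Remark~11]{HPW}. In terms of~\eqref{eq:problem}, every variable is allowed a linear term.

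If a variable has no linear term, retaining its singleton asks for more than is needed. For example, the monomials $x_1x_2$, $x_2x_3$, $x_1x_2x_3$ have no integral linearization together with $x_1,x_2,x_3$. Together with $x_1$ and $x_3$ alone they have one, although not a simple one (Example~\ref{ex:one}). We therefore ask whether integral linearizations remain small, and their existence easy to decide, when linear terms are missing.

\subsection{Literature Review}

Del Pia and Khajavirad~\cite{DK18} and Buchheim, Crama and Rodr\'iguez-Heck~\cite{BCR} show that the standard linearization is integral exactly for Berge-acyclic hypergraphs. The latter authors also treat prescribed signs of the coefficients by means of balanced matrices. Del Pia and Khajavirad prove that flower inequalities describe the multilinear polytope exactly for $\gamma$-acyclic hypergraphs~\cite{DK18}. As acknowledged in~\cite{HPW}, their work~\cite{DK21} anticipates the results of that paper. Their later formulations for $\beta$-acyclic~\cite{DKbeta} and $\alpha$-acyclic~\cite{DKcer} hypergraphs use additional monomials too, but with inequalities that do not come from \AND-constraints.

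Khajavirad~\cite{Kha} shows that extended flower inequalities imply every recursive McCormick relaxation. Schutte and Walter~\cite{SW} prove that these inequalities describe the intersection of all recursive linearizations. They use one linearization per inequality and observe that sharing monomials can reduce the size. These results all retain the singletons. We are not aware of an earlier superpolynomial lower bound on the size of an integral linearization in a case where one exists.

Our lower bounds adapt the decomposition method for $(\min,+)$ circuits. Jerrum and Snir~\cite{JS} used it for the assignment problem, and Jukna and Seiwert~\cite{JuS} developed it for approximation. We also rely on Lehman's theorem on blocking pairs~\cite{Leh} and on a hardness theorem of Ding, Feng and Zang~\cite{DFZ}.

\subsection{Contribution and Outline}

Call a variable $i$ \emph{visible} if $\{i\}\in\cT$, and \emph{hidden} otherwise. The \emph{hidden degree} $d$ of $\cT$ is the largest number of hidden variables in a target monomial. The \emph{length} of $\cT$ is $\ell=\sum_{m\in\cT}|m|$, and the \emph{size} of a linearization is its number of \AND-constraints. The setting of~\cite{HPW} is $d=0$.

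Section~\ref{sec:prelim} collects basic facts. In particular, non-simple linearizations yield no new integral cases for $d=0$, but they do as soon as one variable is hidden.

Our first main result is Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. It gives target sets that have integral linearizations, but none of size less than $2^{d/2}/d$, and sparse target sets that need size $2^{\Omega(\ell)}$. On a family of objectives for the former, linearizations of size $2^{o(d)}$ are asymptotically no better than the standard linearization in the worst case.

The second main result is Theorem~\ref{thm:upper} in Section~\ref{sec:upper}. If any integral linearization exists, then size $O(5^d|\cT|^2\ell)$ suffices, however many visible variables the monomials contain. Thus the polynomial size guarantee extends to $d=O(\log\ell)$ and no further (Corollary~\ref{cor:threshold}).

Section~\ref{sec:alg} shows that recognition becomes coNP-complete, whereas optimization remains polynomial whenever an integral linearization exists. Section~\ref{sec:outlook} lists open questions.

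\section{Linearizations and Cover Inequalities}\label{sec:prelim}

Following~\cite{HPW}, a \emph{linearization} $\cL=(n,\cM,\cA)$ of $\cT$ consists of a family $\cM\supseteq\cT$ of nonempty subsets of $[n]$ that includes all singletons, and a set $\cA$ of \emph{\AND-constraints}. A constraint is a set $\cC\subseteq\cM$ whose \emph{resultant} $\bigcup\cC$ lies in $\cM$. Every non-singleton $m\in\cM$ must be the resultant of a constraint whose members are proper subsets of $m$. The linearization is \emph{simple} if it has one such constraint for each non-singleton and no other constraints. The \emph{standard constraint} of $m$ is $\{\{i\}:i\in m\}$, and the \emph{standard linearization} uses just these constraints for the non-singleton targets. We allow variables that occur in no target.

It is convenient to let $z_m$ stand for $1-\prod_{i\in m}x_i$. The \emph{relaxation} $P(\cL)$ is then the set of $z\in[0,1]^{\cM}$ with
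\begin{equation}\label{eq:relax}
  z_m\le z_{\bigcup\cC}\quad(m\in\cC)
  \qquad\text{and}\qquad
  z_{\bigcup\cC}\le\sum_{m\in\cC}z_m
  \qquad\text{for all }\cC\in\cA .
\end{equation}
The linearization is \emph{integral} (for $\cT$) if $\proj_{\cT}P(\cL)$ is an integral polytope. We write
\[
  \MP(\cT)=\conv\Big\{\Big(1-\prod_{i\in m}x_i\Big)_{m\in\cT}:x\in\{0,1\}^n\Big\}.
\]

A \emph{cover} of $t\in\cT$ is a family $D\subseteq\cT$ with $t\subseteq\bigcup D$. Let $F(\cT)$ be the set of $z\in[0,1]^{\cT}$ that satisfy the \emph{cover inequalities}
\begin{equation}\label{eq:cover}
  z_t\le\sum_{m\in D}z_m\qquad\text{for all $t\in\cT$ and all covers $D$ of $t$.}
\end{equation}
Inclusion-wise minimal covers suffice. If no variable is hidden, these are the extended flower inequalities of~\cite{Kha,SW}.

We will produce fractional points as follows. Let $R$ be a family of subsets of $[n]$ with costs $c\in\R_+^{R}$. For $m\subseteq[n]$ put
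\[
  \hat c(m)=\min\Big(\{1\}\cup\Big\{\sum_{g\in R'}c_g: R'\subseteq R,\ m\subseteq\bigcup R'\Big\}\Big).
\]

\begin{lemma}\label{lem:cost}
The values $z_m=\hat c(m)$ satisfy all inequalities~\eqref{eq:relax} and~\eqref{eq:cover}.
\end{lemma}

\begin{proof}
Each of them has the form $z_m\le\sum_j z_{m_j}$ with $m\subseteq\bigcup_j m_j$. It holds trivially if some $\hat c(m_j)$ equals $1$. Otherwise, the cheapest subfamilies covering the sets $m_j$ together cover $m$.
\end{proof}

The next statement carries the result of Schutte and Walter~\cite{SW} over to arbitrary target sets.

\begin{proposition}\label{prop:cover}
For every linearization $\cL$ of $\cT$ we have $\MP(\cT)\subseteq F(\cT)\subseteq\proj_{\cT}P(\cL)$, and the three polytopes have the same integer points. Moreover, $\cT$ has an integral linearization if and only if $F(\cT)$ is integral, that is, equal to $\MP(\cT)$.
\end{proposition}

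\begin{proof}
The first inclusion is clear. For $z\in F(\cT)$ take $R=\cT$ and $c=z$. Then $\hat c(t)=z_t$ for all $t\in\cT$ by~\eqref{eq:cover}, so Lemma~\ref{lem:cost} gives the second inclusion.

Let $z\in P(\cL)$ be binary on $\cT$, and let $U$ be the union of the targets with $z_t=0$. Induction on $|m|$ shows that $z_m=0$ if and only if $z_{\{i\}}=0$ for all $i\in m$. Hence a target satisfies $z_t=0$ if and only if $t\subseteq U$. The projection of $z$ is therefore the point of $\MP(\cT)$ given by the incidence vector of $U$.

If $\cL$ is integral, the three polytopes thus coincide. Conversely, take all nonempty subsets of $[n]$ as monomials and all incomparable pairs as constraints. Then~\eqref{eq:relax} makes $z$ monotone and subadditive, which implies~\eqref{eq:cover}. This linearization projects onto $F(\cT)$.
\end{proof}

Given $t\in\cT$ and $D\subseteq\cT$, a variable of $t$ is \emph{private} for $m\in D$ if $m$ is the only member of $D$ that contains it. The following lemma isolates the effect of a linear term. The inequality in its proof is of running intersection type~\cite{DK21}.

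\begin{lemma}\label{lem:disjoint}
Suppose that $\cT$ has an integral linearization. Let $t\in\cT$, and let $D\subseteq\cT$ be a family whose union contains all hidden variables of $t$. If two distinct members of $D$ both have a private variable, then they share no visible variable of $t$. In particular, every visible variable of $t$ lies in exactly one member of any minimal cover of $t$.
\end{lemma}

\begin{proof}
Add to $D$ the singletons of the variables in $t\setminus\bigcup D$, which are targets, and pass to a minimal cover $D'$ of $t$. The two members remain in $D'$. Suppose that a visible $i\in t$ lies in $q\ge2$ members of $D'$. The inequality
\[
  z_t+(q-1)z_{\{i\}}\le\sum_{m\in D'}z_m
\]
is valid for $\MP(\cT)$: for $x_i=1$ it reduces to~\eqref{eq:cover}, and for $x_i=0$ the right-hand side is at least $q$.

Take $R=D'$, with cost $\frac12$ on the members containing $i$ and cost $0$ on the others. Then $\hat c(\{i\})=\frac12$, and $\hat c(t)=1$ by minimality of $D'$. At the point $\hat c$ of $F(\cT)$, the left-hand side is $(q+1)/2$ and the right-hand side is at most $q/2$. This contradicts Proposition~\ref{prop:cover}.
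\end{proof}

The \emph{monomial intersection property} of~\cite{HPW} excludes two configurations of targets:
\begin{enumerate}[label=(\Alph*)]
\item $m_1,m_2,m_3$ have a common variable, and $m_1\cap m_3$ and $m_2\cap m_3$ are incomparable;
\item among distinct $m_1,\dots,m_k$ with $k\ge3$, exactly the cyclically consecutive pairs intersect, and no variable lies in three of them.
\end{enumerate}
The last clause of (B) matters only for $k=3$. It is not stated in~\cite{HPW}, but it is needed, since the standard linearization of $\{1,2\},\{1,3\},\{1,4\}$ is integral. With this reading the property is $\gamma$-acyclicity~\cite{Fag}. It is asked in \cite[Section~6]{HPW} whether a non-simple linearization can be integral without it. The answer follows quickly from Proposition~\ref{prop:cover}.

\begin{proposition}\label{prop:zero}
If no variable is hidden and $\cT$ has an integral linearization, simple or not, then $\cT$ has the monomial intersection property.
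\end{proposition}

\begin{proof}
Configuration (A) contradicts Lemma~\ref{lem:disjoint} with $t=m_3$ and $D=\{m_1,m_2\}$.

For (B), choose $i_j\in m_j\cap m_{j+1}$ cyclically and put $Z=\{i_1,\dots,i_k\}$. Give cost $0$ to $[n]\setminus Z$ and cost $\frac12$ to each of $[n]\setminus\{i_1\}$ and $[n]\setminus\{i_k\}$. The point $z=\hat c$ of $F(\cT)$ has $z_{m_1}=1$. It has value $\frac12$ on $m_2,\dots,m_k$ and on the singletons in $Z$, and value $0$ on the other singletons. Suppose that it is a convex combination of binary points. Each of them has $x_i=1$ outside $Z$. Each also has $x_{i_{j-1}}=x_{i_j}$ for $j=2,\dots,k$, because the valid inequalities $z_{\{i_{j-1}\}}\le z_{m_j}$ and $z_{\{i_j\}}\le z_{m_j}$ are tight. Then $z_{m_1}=z_{\{i_1\}}=\frac12$, a contradiction.
\end{proof}

So for $d=0$, the size bound and the recognition result of~\cite{HPW} apply to all linearizations. A single hidden variable already separates the simple ones from the others.

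\begin{example}\label{ex:one}
Let $n=3$ and $\cT=\{1,3,12,23,123\}$, where we omit the braces of monomials. Write $y=1-z$. The four constraints $\{1,2\}$, $\{2,3\}$, $\{12,3\}$ and $\{1,23\}$ imply
\[
  0\le y_{123}\le\min\{y_{12},y_{23}\},\qquad
  0\le y_1-y_{12}\le\rho,\qquad 0\le y_3-y_{23}\le\rho,
\]
where $\rho=1-y_{12}-y_{23}+y_{123}$. Put weights $y_{123}$, $y_{12}-y_{123}$ and $y_{23}-y_{123}$ on the points $111$, $110$ and $011$. The remaining weight $\rho$ can be spread over the points with $x_2=0$ so that $x_1$ and $x_3$ have means $y_1$ and $y_3$. Hence this linearization is integral.

Suppose that a simple linearization is integral, and let $\cC$ be its constraint for $123$. Set $z_{123}=1$. For all other monomials set $z_m=\frac12$ if $m$ meets $12$, and $z_m=0$ otherwise. This point violates $z_{123}\le z_{12}+z_3$, and it is feasible if two members of $\cC$ meet $12$. Thus only one member meets $12$, and by symmetry only one meets $23$. The member containing variable $2$ then equals $123$, which is impossible.
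\end{example}

\section{Lower Bounds on the Size}\label{sec:lower}

Let $G=(V,E)$ be a loopless graph without isolated nodes. We use one variable for each node and each edge, and define
\[
  \cT_G=\{V\}\cup\{m_e:e\in E\},\qquad\text{where } m_e=\{u,v,e\}\text{ for }e=uv .
\]
All variables are hidden. For a perfect matching $M$ of $G$, the polynomial
\[
  \prod_{v\in V}x_v+\sum_{e=uv\in M}(1-x_ux_vx_e)
\]
has minimum $1$ over the binary vectors. A linearization $\cL$ of $\cT_G$ gives the lower bound
\[
  \beta(\cL,M)=\min\Big\{1-z_V+\sum_{e\in M}z_{m_e}:z\in P(\cL)\Big\}.
\]
This bound is $1$ if $\cL$ is integral. For the standard linearization it is at least $\frac12$, because $z_V\le\sum_{v\in V}z_{\{v\}}\le2\sum_{e\in M}z_{m_e}$.

\begin{theorem}\label{thm:lower}
If $G$ is bipartite, then $\cT_G$ has an integral linearization. The following bounds hold even for linearizations that use additional variables.
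\begin{enumerate}[label=(\alph*)]
\item If $G=K_{r,r}$ with $r$ even, then $d=2r$, and every integral linearization has size at least $\binom{r}{r/2}\ge2^{d/2}/d$.
\item For infinitely many $r$ there is a bipartite graph $G$ such that $\cT_G$ has length $1202\,r$ and every integral linearization has size at least $1.2^r$.
\item Let $G=K_{r,r}$, $0<\varepsilon\le1$ and $r\ge23/\varepsilon^2$. Every linearization $\cL$ of $\cT_G$ of size at most $2^{\varepsilon^3r/88}$ satisfies $\beta(\cL,M)<1/(2-\varepsilon)$ for all but at most a $2^{-\varepsilon r/4}$ fraction of the perfect matchings $M$.
\end{enumerate}
\end{theorem}

We first settle existence. We then show that a good bound for $M$ forces a few constraints of $\cL$ to split $V$ in a way that respects many edges of $M$. Finally, we count how many matchings a given split can respect.

\subsection{Existence}

For a node $v$, let $\delta(v)$ be the set of its incident edges.

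\begin{lemma}\label{lem:graph}
The set $\cT_G$ has an integral linearization if and only if the polyhedron
$Q(G)=\{\lambda\in\R_+^E:\lambda(\delta(v))\ge1\text{ for all }v\in V\}$ is integral.
\end{lemma}

\begin{proof}
Every cover of $m_e$ contains $m_e$, and the minimal covers of $V$ other than $\{V\}$ correspond to the minimal edge covers of $G$. Hence
\[
  F(\cT_G)=\{(z_0,z)\in[0,1]\times[0,1]^E: z(D)\ge z_0\text{ for all edge covers }D\}.
\]
Its face $z_0=0$ is a cube. A point with $0<z_0<1$ equals $z_0(1,z')+(1-z_0)(0,z'')$, where
\[
  z'_e=\min\{1,z_e/z_0\},\qquad z''_e=\max\{0,z_e-z_0\}/(1-z_0).
\]
Both $(1,z')$ and $(0,z'')$ are feasible. So $F(\cT_G)$ is integral if and only if its face $z_0=1$ is.

That face is the set covering polytope of the family of minimal edge covers, which is integral if and only if the polyhedron without upper bounds is~\cite{Cor}. By Lehman's theorem~\cite{Leh}, the covering polyhedron of a family is integral if and only if that of its minimal transversals is. The minimal edge covers are the minimal transversals of the sets $\delta(v)$. Proposition~\ref{prop:cover} completes the proof.
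\end{proof}

\subsection{Derivation Trees}

A set of constraints partitions $V$ into \emph{cells}: two nodes lie in the same cell if no member of any of these constraints contains exactly one of them.

\begin{lemma}\label{lem:cells}
Let $\cL$ be a linearization of $\cT_G$, let $M$ be a perfect matching with $r$ edges, let $0<\varepsilon\le1$, and let $k$ be an integer with $1\le k<r$. If $\beta(\cL,M)\ge1/(2-\varepsilon)$, then there are $M_1\subseteq M$ with $|M_1|\ge\varepsilon r$ and a set of at most $k$ constraints such that every edge of $M_1$ lies inside a cell, and no cell contains more than $r/(k+1)$ edges of $M_1$.
\end{lemma}

\begin{proof}
A \emph{derivation} of $m\in\cM$ is a finite rooted tree with labels in $\cM$ and root label $m$. Each leaf is labeled $m_e$ for some $e\in M$. An inner vertex either has a single child whose label contains its own, or its children are labeled by the members of a constraint whose resultant is its label. Let $\varphi(m)$ be the least number of leaves in a derivation of $m$, or $\infty$ if there is none.

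By definition, $\varphi$ is monotone under inclusion, and $\varphi(\bigcup\cC)\le\sum_{m\in\cC}\varphi(m)$ for all $\cC\in\cA$. For any real $0<\kappa\le\varphi(V)$, the point $z_m=\min\{1,\varphi(m)/\kappa\}$ therefore lies in $P(\cL)$. It has $z_V=1$ and $z_{m_e}\le1/\kappa$ for $e\in M$, so $\beta(\cL,M)\le r/\kappa$. Consequently, $V$ has a derivation with at most $(2-\varepsilon)r$ leaves. Fix one.

The label of an inner vertex is contained in the union of the labels of its children. So every variable in a label can be followed down to a leaf through labels that contain it. In particular, every $m_e$ with $e\in M$ occurs at a leaf. Let $M_1$ consist of the edges that occur exactly once. There are at least $2r-|M_1|$ leaves, hence $|M_1|\ge\varepsilon r$. An end $u$ of an edge $e\in M_1$ lies in only one leaf label. Following $u$ downwards, from an arbitrary vertex and from the root, shows:
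\begin{equation}\label{eq:ancestor}
  \text{the label of a vertex contains $u$ if and only if the leaf of $e$ lies in its subtree.}
\end{equation}
Thus no label contains exactly one end of an edge of $M_1$.

We now divide the leaves of the edges in $M_1$ into groups. While more than $r/(k+1)$ of them are ungrouped, choose a deepest vertex whose subtree contains more than $r/(k+1)$ ungrouped ones. Since $r/(k+1)\ge1$, this vertex has at least two children, so it corresponds to a constraint. Select that constraint, and for each child form a group from the ungrouped leaves in its subtree. This happens at most $k$ times. The leaves left at the end form one more group. Every group has at most $r/(k+1)$ elements.

All members of the selected constraints are labels, so each edge of $M_1$ lies inside a cell. Consider two leaves in different groups, and the child for which the earlier of the two groups was formed. Its subtree contains exactly one of the two leaves. By~\eqref{eq:ancestor}, its label separates the two edges. Hence each cell contains edges of at most one group.
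\end{proof}

\subsection{Counting Matchings}

For the sparse examples we use three known results on simple bipartite graphs with $r$ nodes on each side.
\begin{itemize}
\item For every $\Delta\ge3$ and infinitely many $r$, there is a $\Delta$-regular such graph whose biadjacency matrix has second singular value at most $2\sqrt{\Delta-1}$~\cite{MSS}.
\item A $\Delta$-regular such graph has at least $r!\,(\Delta/r)^r\ge(\Delta/\mathrm e)^r$ perfect matchings~\cite{Ego,Fal}.
\item If the degrees on one side are $b_1,\dots,b_r\ge1$, there are at most $\prod_j(b_j!)^{1/b_j}$ perfect matchings~\cite{Bre}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For bipartite $G$, the polyhedron $Q(G)$ is integral by total unimodularity, so Lemma~\ref{lem:graph} gives existence.

For (a) and (b), let $\cL$ be integral. Say that a constraint \emph{serves} a perfect matching $M$ if all edges of $M$ lie inside its cells and no cell contains more than $r/2$ of them. By Lemma~\ref{lem:cells} with $\varepsilon=k=1$, every perfect matching is served by some constraint. If a constraint serves any matching, then its $j$-th cell has the same number $s_j\le r/2$ of nodes on both sides, and $\sum_j s_j=r$.

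\smallskip\noindent(a) Since $(s!)^{1/s}$ is nondecreasing, a constraint serves at most $\prod_j s_j!\le((r/2)!)^2$ of the $r!$ perfect matchings. So the size is at least $\binom r{r/2}\ge2^r/(r+1)$.

\smallskip\noindent(b) Take a graph from~\cite{MSS} with $\Delta=400$. Then $\ell=2r+3\cdot400\,r$. The biadjacency matrix differs from the constant matrix with entries $400/r$ by a matrix of spectral norm at most $40$. The number of edges inside the cells of a serving constraint is therefore at most
\[
  \sum_j\big(400s_j^2/r+40s_j\big)\le240\,r .
\]
Apply the bound of~\cite{Bre} to the graph formed by these edges. Using the inequality of arithmetic and geometric means twice, it has at most $\prod_j(b_j+1)/2\le120.5^r$ perfect matchings. As $G$ has at least $(400/\mathrm e)^r>147^r$ perfect matchings, the size is at least $1.2^r$.

\smallskip\noindent(c) Put $k=\lfloor22/\varepsilon^2\rfloor$, so that $22/\varepsilon^2\le k+1\le r$. Call a cell \emph{small} if it has at most $\varepsilon r/11$ nodes on the right side, and let $q=\lceil\varepsilon r/2\rceil$.

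Suppose that $\beta(\cL,M)\ge1/(2-\varepsilon)$ and apply Lemma~\ref{lem:cells}. The set of constraints is nonempty because $\varepsilon r>r/(k+1)$. At most $11/\varepsilon$ cells are not small, and together they contain at most $(11/\varepsilon)\,r/(k+1)\le\varepsilon r/2$ edges of $M_1$. So at least $q$ edges of $M$ lie inside small cells.

For a fixed partition into cells, a uniformly random perfect matching has this property with probability at most
\[
  \binom rq\Big(\frac{\varepsilon r}{11}\Big)^q\frac{(r-q)!}{r!}
  =\frac{(\varepsilon r/11)^q}{q!}
  \le\Big(\frac{2\mathrm e}{11}\Big)^q\le2^{-\varepsilon r/2}.
\]
Here we choose $q$ left nodes, and for each of them a partner in its small cell. There are at most $|\cA|^k\le2^{\varepsilon r/4}$ nonempty sets of at most $k$ constraints. The union bound finishes the proof.
\end{proof}

\section{An Upper Bound in the Hidden Degree}\label{sec:upper}

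Using all subsets of all targets gives a linearization whose size is exponential in the degree. Our second main result shows that only the hidden variables need to enter the exponent.

\begin{theorem}\label{thm:upper}
Let $\cT$ have hidden degree $d$ and length $\ell$. If $\cT$ has an integral linearization, then it has one of size at most $10\cdot5^d\,|\cT|^2\ell$.
\end{theorem}

Together with Theorem~\ref{thm:lower}, this locates the limit of the polynomial size guarantee.

\begin{corollary}\label{cor:threshold}
For a function $h\colon\mathbb N\to\mathbb N$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item There is a polynomial $p$ such that every target set of length $\ell$ and hidden degree at most $h(\ell)$ that has an integral linearization has one of size at most $p(\ell)$.
\item $h(\ell)=O(\log\ell)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} shows that (ii) implies (i). If (ii) fails, consider lengths $\ell\to\infty$ with $h(\ell)/\log\ell\to\infty$. Let $r$ be the largest even integer with $2r\le\min\{h(\ell),\sqrt\ell\}$. The set $\cT_{K_{r,r}}$ has length $3r^2+2r\le\ell$. Pad it to length $\ell$ with singletons of new variables. This multiplies $F(\cT_{K_{r,r}})$ by a cube, so an integral linearization still exists. Each such linearization is also integral for $\cT_{K_{r,r}}$. By Theorem~\ref{thm:lower}(a), its size is at least $2^r/(2r)$, which is superpolynomial in $\ell$.
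\end{proof}

To prove Theorem~\ref{thm:upper}, we derive each cover inequality by adding the members of the cover one at a time. There may be exponentially many minimal covers even for $d=0$. The task is to order them so that few distinct partial unions occur.

\subsection{Structure of Minimal Covers}

Assume that $\cT$ has an integral linearization, and fix $t\in\cT$. For a set $m$ of variables, let $\vis(m)$ and $\hid(m)$ be the sets of visible and of hidden variables in $m\cap t$.

Let $D$ be a minimal cover of $t$. By Lemma~\ref{lem:disjoint}, the sets $\vis(m)$ with $m\in D$ are pairwise disjoint and have union $\vis(t)$. A member of $D$ is \emph{anchored} if it has a private hidden variable, and the smallest such variable is its \emph{anchor}. The other members are \emph{loose}. A loose member contains no anchor and has a nonempty visible part. Removing one loose member leaves $\hid(t)$ covered.

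\begin{lemma}\label{lem:laminar}
Fix $W\subseteq\hid(t)$. The visible parts of the loose members of all minimal covers of $t$ with anchor set $W$ form a laminar family.
\end{lemma}

\begin{proof}
Let $m\in D$ and $m'\in D'$ be loose members of two such covers. Suppose that $t$ has visible variables $a\in m\setminus m'$, $b\in m\cap m'$ and $c\in m'\setminus m$. Let $g$ be the member of $D$ that contains $c$. Note that $g\neq m$ and $m'\notin D$.

If $g$ is loose, then $(D\setminus\{g\})\cup\{m'\}$ covers $\hid(t)$. In this family $a$ is private for $m$ and $c$ is private for $m'$, but both contain $b$.

If $g$ is anchored, then $(D\setminus\{m\})\cup\{m'\}$ covers $\hid(t)$. In this family $b$ is private for $m'$, and the anchor of $g$ is still private because $m'\cap W=\varnothing$. But $g$ and $m'$ both contain $c$.

Both cases contradict Lemma~\ref{lem:disjoint}.
\end{proof}

For every $W$, fix a linear order $\prec_W$ of $\vis(t)$ in which all sets of this laminar family are intervals.

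The anchored members require an exchange argument. Let $W=\{w_1<\dots<w_j\}$, let $A\subseteq\hid(t)$, and put $i=|A\cap W|$. A \emph{$(W,A)$-sequence} consists of targets $g'_1,\dots,g'_i$ with
\[
  g'_s\cap W=\{w_s\}\quad(s=1,\dots,i)
  \qquad\text{and}\qquad
  \hid(g'_1\cup\dots\cup g'_i)=A .
\]
Let $X(W,A)$ be the union of the sets $\vis(g'_1\cup\dots\cup g'_i)$ over all $(W,A)$-sequences.

\begin{lemma}\label{lem:chain}
Let $D$ be a minimal cover of $t$ with anchor set $W=\{w_1<\dots<w_j\}$, and let $g_s$ be its member with anchor $w_s$. For $0\le i\le j$ put $A_i=\hid(g_1\cup\dots\cup g_i)$ and $X_i=X(W,A_i)$. Then:
\begin{enumerate}[label=(\alph*)]
\item $X_0=\varnothing$, and $X_{i-1}\cup\vis(g_i)\subseteq X_i$ for $i\ge1$.
\item If $m\in D\setminus\{g_1,\dots,g_i\}$ meets $X_i$, then $m$ is loose and $\vis(m)\subseteq X_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The only $(W,A_0)$-sequence is empty. Moreover, $g_1,\dots,g_i$ is a $(W,A_i)$-sequence, and appending $g_i$ to any $(W,A_{i-1})$-sequence yields a $(W,A_i)$-sequence. This proves (a).

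For (b), take a $(W,A_i)$-sequence $g'_1,\dots,g'_i$ and an index $s$ such that $m$ meets $\vis(g'_s)$. The family
\[
  \{g'_1,\dots,g'_i\}\cup\big(D\setminus\{g_1,\dots,g_i\}\big)
\]
covers $\hid(t)$, because the removed and the added members cover the same hidden variables of $t$. Every element of $W$ lies in exactly one of its members. In particular, $w_s$ is private for $g'_s$, and $m\ne g'_s$ since $w_s\notin m$. By Lemma~\ref{lem:disjoint}, $m$ has no private variable in this family. So $m$ contains no anchor, that is, $m$ is loose. The variables in $\vis(m)$ lie in no other member of $D$, so they all lie in $g'_1\cup\dots\cup g'_i$ and hence in $X_i$.
\end{proof}

\subsection{Constructing the Linearization}

\begin{lemma}\label{lem:order}
There is a family $\cU_t$ of at most $5^d(|\cT|+1)(|t|+1)$ nonempty subsets of $t$ such that every minimal cover of $t$ has an ordering $m_1,\dots,m_q$ with $(m_1\cup\dots\cup m_s)\cap t\in\cU_t$ for $s=1,\dots,q$.
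\end{lemma}

\begin{proof}
We list a minimal cover $D$ in phases, using the notation of Lemma~\ref{lem:chain}. By that lemma, each of the sets $X_i\setminus(X_{i-1}\cup\vis(g_i))$ and $\vis(t)\setminus X_j$ is a disjoint union of visible parts of loose members of $D$. In phase $i=1,\dots,j$, list $g_i$ and then the loose members that make up $X_i\setminus(X_{i-1}\cup\vis(g_i))$. In a final phase, list the remaining loose members. Within each phase, order the loose members according to $\prec_W$, in which their visible parts are disjoint intervals.

Consider a partial union, intersected with $t$, that ends in phase $i\le j$. With $A=A_{i-1}$ and $g=g_i$, it equals
\[
  A\cup B\cup X(W,A)\cup(g\cap t)\cup\big(X(W,A\cup\hid(g))\cap I\big).
\]
Here $I$ is a possibly empty initial segment of $\prec_W$. The set $B$ consists of the variables of $\hid(t)\setminus A$ that occur in the loose members listed so far, so $B\subseteq\hid(t)\setminus(W\cup A)$. In the final phase, with $A=A_j$, the partial union equals $A\cup B\cup X(W,A)\cup I$.

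There are at most $5^d$ triples $(W,A,B)$, since each hidden variable of $t$ lies in $W\cap A$, in $W\setminus A$, in $A\setminus W$, in $B$, or in none of these. There are $|\cT|+1$ choices for $g$ or the final phase, and at most $|t|+1$ choices for $I$. Let $\cU_t$ consist of the partial unions that occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\cM$ consist of the singletons, the nonempty sets $m\cap t$ with $m,t\in\cT$, and the members of all families $\cU_t$. It contains $\cT$. We use three kinds of constraints:
\begin{enumerate}[label=(\roman*)]
\item the standard constraint of every non-singleton in $\cM$;
\item $\{m\cap t\}\cup\{\{i\}:i\in m\setminus t\}$ for all $m,t\in\cT$ with $\varnothing\ne m\cap t\ne m$;
\item $\{U,m\cap t\}$ for all $m,t\in\cT$ and $U\in\cU_t$ such that $U$ and $m\cap t$ are incomparable and their union lies in $\cU_t$.
\end{enumerate}
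By (i), this is a linearization. By (ii), its relaxation satisfies $z_{m\cap t}\le z_m$ whenever $m\cap t\ne\varnothing$.

Order a minimal cover of $t$ as in Lemma~\ref{lem:order}. Every member has a private variable, so each partial union is incomparable with the next set $m_s\cap t$. Adding the last inequality of~\eqref{eq:relax} over the corresponding constraints (iii) yields
\[
  z_t\le\sum_{s=1}^q z_{m_s\cap t}\le\sum_{s=1}^q z_{m_s}.
\]
Hence the projection is contained in $F(\cT)$, and by Proposition~\ref{prop:cover} it equals $\MP(\cT)$.

Finally, $\sum_t|\cU_t|\le4\cdot5^d|\cT|\ell$. The number of constraints is at most
\[
  2|\cT|^2+(1+|\cT|)\sum_t|\cU_t|\le10\cdot5^d|\cT|^2\ell.\qedhere
\]
\end{proof}

\section{Algorithmic Consequences}\label{sec:alg}

For $d=0$, both recognition and optimization take polynomial time \cite[Theorem~32]{HPW}. Unless $\mathrm P=\mathrm{NP}$, only the second statement extends to arbitrary target sets.

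\begin{theorem}\label{thm:alg}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Deciding whether $\cT$ has an integral linearization is coNP-complete. It remains so if all targets but one have degree three.
\item If $\cT$ has an integral linearization, then Problem~\eqref{eq:problem} with rational coefficients can be solved in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
For $t\in\cT$ let
\[
  Q_t=\Big\{\lambda\in\R_+^{\cT}:\sum_{m\ni i}\lambda_m\ge1\text{ for all }i\in t\Big\}.
\]
We first show that every $Q_t$ is integral if $F(\cT)$ is. For $\lambda\in Q_t$, the inequality $z_t\le\sum_m\lambda_mz_m$ is valid for $\MP(\cT)$, because $x_i=0$ forces $z_m=1$ for all $m\ni i$. If $Q_t$ is not integral, there are costs $c\in\R_+^{\cT}$ for which the cheapest cover of $t$ costs $1$, while $c^\top\lambda<1$ for some $\lambda\in Q_t$. The point $\hat c$ of $F(\cT)$ satisfies $\hat c(t)=1$ and $\hat c(m)\le c_m$ for all $m\in\cT$. It violates the inequality, so $F(\cT)\ne\MP(\cT)$.

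\smallskip\noindent(b) The vertices of each $Q_t$ are now incidence vectors of covers, so~\eqref{eq:cover} can be separated by linear programming. The ellipsoid method~\cite{GLS} finds an optimal vertex of $F(\cT)=\MP(\cT)$. The proof of Proposition~\ref{prop:cover} turns it into an optimal $x$.

\smallskip\noindent(a) A fractional vertex of some $Q_t$ certifies a no-instance. In every other no-instance, all $Q_t$ are integral and $F(\cT)$ has a fractional vertex $z$. The certificate is then $z$ together with $|\cT|$ linearly independent bounds or cover inequalities that are tight at $z$. The verifier also checks that $\min\{z^\top\lambda:\lambda\in Q_t\}\ge z_t$ for all $t$. This test implies $z\in F(\cT)$, and $z$ passes it when all $Q_t$ are integral. Hence the problem is in coNP.

Ding, Feng and Zang~\cite{DFZ} prove that it is coNP-complete to decide whether $\{\lambda\ge0:N\lambda\ge\mathbf1\}$ is integral, given a $0/1$ matrix $N$ with exactly two ones in each column. Instances with a zero row are trivial, and the others are the polyhedra $Q(G)$. Lemma~\ref{lem:graph} therefore gives hardness for the sets $\cT_G$.
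\end{proof}

\section{Outlook}\label{sec:outlook}

Our lower bounds concern one system of \AND-constraints that has to work for many objectives on the same target set. They do not apply to other extended formulations or to linearizations chosen for a single objective. Within this model, the best base of the exponential in $d$ lies between $\sqrt2$ and $5$, and we do not know its value. We also do not know whether recognition is polynomial for bounded $d$.

For a given simple linearization with hidden variables, the complexity of testing integrality remains open. Any characterization must include balanced matrices. To see this, let $N$ be a $0/1$ matrix with at least two ones in each row and no zero column. Take a variable for each nonzero entry and an extra variable for each column. Let the target of a row consist of its entries, and the target of a column of its entries and its extra variable. The standard linearization projects onto the points of the unit cube with $z_i\le\sum_jN_{ij}z_j$ for all rows $i$. This polytope is integral exactly if $N$ is balanced, see~\cite{Ber,Cor}. It would be interesting to know whether a condition on odd cycles can replace the acyclicity condition of~\cite{HPW} for all simple linearizations.

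\end{document}
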